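# Trapping versus efficiency for patient agents in the co-action minority game with one-day memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how efficient the co-action minority game of Sasidevan and Dhar can be if nobody is to be trapped on the losing side. The $N$ agents remember one day and discount future pay-offs by $\lambda$. Inefficiency is normalized to be 1 for random choice. We prove that, for any $\epsilon>0$ and large $N$, every co-action equilibrium either has inefficiency above $\eta^*-\epsilon$, where $\eta^*=0.616\ldots$, or has a state in which a loser expects to wait at least $c_N(1-\lambda)^{-1/3}$ days for a win. As $c_N$ depends on $N$, this bound concerns the limit $\lambda\to1$ taken before $N\to\infty$. The constant $\eta^*$ and the exponent $1/3$ are both optimal. In particular, for each $\eta_0\in(\eta^*,1)$, large $N$ and all $\lambda\ge1-N^{-2}$, we construct an exact equilibrium of inefficiency $\eta_0+o(1)$ in which every agent, in every state, wins the next day with probability $1/2+o(1)$.

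## I. Introduction

In the El Farol bar problem [1] and the minority game [2], agents who cannot communicate try to avoid the crowd. If $N$ agents choose between two restaurants by tossing coins, the number of winners falls short of its maximum by an amount of order $\sqrt N$. Probabilistic win-stay lose-shift rules remove almost all of this loss [3–5]. They can, however, lead to a trapping state, in which nobody moves and the same agents lose for ever. In Ref. [4], this was avoided by imposing a resetting move by hand.

Sasidevan and Dhar [6] introduced the co-action equilibrium as a rational way out of the trap. Agents in the same situation know that they will select the same switching probability, and optimize it jointly. The solutions for $N\le7$ in Ref. [6] suggest that, as $\lambda$ grows, the states pass one after another from coin tossing to win-stay lose-shift, beginning with the most balanced. For $N=3$ the inefficiency vanishes as $(1-\lambda)^{2/3}$. But the losers' switching probability vanishes too, so the trap returns in the limit.

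Later work obtains fair and efficient play by enlarging the memory. Rajpal and Dhar [7] showed that agents with unlimited memory can reach a perfectly fair and efficient cycle in a time of order $N$. For Nash equilibria, the role of bounded recall was studied in Ref. [8]. For the original one-day game, we know of no result on whether some other equilibrium of very patient agents can be both efficient and free of traps.

We answer this question for large $N$. Very patient agents who avoid trapping can remove about 38% of the loss of random choice, and no more. The bound assumes nothing about the form of the equilibrium. Its cause is that, in the patient limit, every better-than-average day must be followed by a complete reshuffle of the agents. We derive this from a maximum principle for a hyperbolic differential equation. The equilibria that approach the bound reverse the order suggested by small $N$: agents toss coins near balance, and use win-stay lose-shift only in a band of less balanced states.

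The paper is organized as follows. Section II defines the model, and Sec. III states the results. Section IV computes the gain from a change of strategy. Section V gives the maximum principle, and Sec. VI the lower bound. Sections VII and VIII show that the constant and the exponent are optimal. Section IX has concluding remarks.

## II. The co-action minority game

### A. Strategies and equilibria

Every day, each of $N=2M+1\ge3$ agents goes to one of two restaurants. Those in the less crowded one get pay-off 1, and the rest get 0. An agent whose restaurant has $j$ customers today is in state $C_j$. She switches tomorrow with probability $p_j$, independently of the others. Her expected pay-off is
$$W_j=(1-\lambda)\sum_{i\ge1}\lambda^{i-1}\,\mathrm{Prob}(\text{she wins } i \text{ days later}),\qquad 0\le\lambda<1 .$$
We call $H=1/(1-\lambda)$ the horizon.

A strategy $(p_1,\dots,p_N)$ is a *co-action equilibrium* if each $p_j$ maximizes $W_j$ over $[0,1]$, the other parameters being fixed. A change of $p_j$ applies to all agents in $C_j$, on every day on which that state occurs. This is the condition of Sec. VI of Ref. [6]. At intermediate $\lambda$, that paper also uses solutions in which the majority optimizes under the constraint that the minority be content to stay. We do not consider those.

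### B. Inefficiency and trapping states

The system is in state $k\in\{0,\dots,M\}$ if the minority has $n=M-k$ members and the majority has $n'=M+1+k$. Thus $k$ is the number of missing winners. We write $x_k=p_n$ and $y_k=p_{n'}$; in state $M$ there is only $y_M$. The next day's state is denoted by $k'$, and $E_k$ is the expectation starting from $k$. If $X$ members of the minority and $Y$ of the majority switch, then
$$k'=\left|Y-X-k-\tfrac12\right|-\tfrac12 . \tag{1}$$
Replacing $(x_k,y_k)$ by $(1-x_k,1-y_k)$ only exchanges the names of the restaurants. It preserves pay-offs and equilibria.

Let $\delta_k$ be the probability that the division of the agents changes, that is, that they neither all stay nor all switch. Put $\delta=\min_k\delta_k$. State $k$ is a *trapping state* if $\delta_k=0$. Let $T$ be the largest, over the states $C_j$, of the expected number of days to the next win. Losers keep losing until the division changes, so $T\ge1/\delta$.

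Every non-trapping state leads to $M$ with positive probability, and $M$, unless it is trapping, leads to every state. So if $\delta>0$, there is a unique steady state $\pi$, and all $\pi_k$ are positive. The inefficiency parameter of Ref. [6] is then
$$\eta=\frac{m}{m_{\rm rand}},\qquad m=\sum_k k\pi_k,\qquad m_{\rm rand}=\left(\sqrt{2/\pi}+o(1)\right)\frac{\sqrt N}{2},$$
where $m_{\rm rand}$ is the mean of $k$ under coin tossing.

## III. The limit of efficiency without trapping

Let $Z$ be a standard Gaussian variable with density $\varphi$, and put $q(b)=P(|Z|>b)$. The function $b[1+q(b)]$ has derivative $1+q(b)-2b\varphi(b)>0$. Define $z$ and $\eta^*$ by
$$z[1+q(z)]=\sqrt{2/\pi},\qquad \eta^*=z\sqrt{\pi/2}. \tag{2}$$
Numerically, $z\approx0.4916$ and $\eta^*\approx0.6161$.

To interpret Eq. (2), measure losses in units of $\sqrt N/2$, and let $z$ be the mean loss. Suppose that better-than-average days are followed by coin tossing, and other days by a nearly perfect split. A day of coin tossing then costs $\sqrt{2/\pi}$, and earns one free day with probability $q(z)$.

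**Theorem 1.** *For every $\epsilon>0$ and every odd $N\ge N_0(\epsilon)$, there is $c_N>0$ such that each co-action equilibrium, at any $\lambda$, satisfies*
$$T\ge1/\delta\ge c_NH^{1/3}\qquad\text{or}\qquad\eta>\eta^*-\epsilon .$$

**Theorem 2.** *Fix $\eta_0\in(\eta^*,1)$. For all large odd $N$ and all $H\ge N^2$, there is a co-action equilibrium with $\eta=\eta_0+o(1)$ in which every agent, in every state, wins the next day with probability $1/2+o(1)$. In particular $T=2+o(1)$. Every $W_j$ exceeds the pay-off of random choice. The error terms tend to zero as $N\to\infty$, uniformly in $H$.*

**Theorem 3.** *For each odd $N\ge3$ and all sufficiently large $H$, there is a co-action equilibrium with $\eta\asymp H^{-2/3}$ and $T\asymp H^{1/3}$. The implied constants depend on $N$.*

Consider the strategies without trapping states that are limits of equilibria as $\lambda\to1$. By Theorems 1 and 2, the infimum of their inefficiencies tends to $\eta^*$ as $N\to\infty$.

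The first alternative of Theorem 1 affects the steady state itself. If a strategy has a trapping state, all its non-trapping states are transient. By compactness, $\delta\to0$ at fixed $N$ therefore implies $\sum_k\pi_k\delta_k\to0$, so the set of winners freezes.

Theorems 1 and 2 both use the following fact.

**Lemma 1.** *Let $0\le b\le1$ and $0\le z_1<z_2\le\infty$. The even function*
$$G(\xi)=E|Z+\xi|-b\,P(z_1<|Z+\xi|\le z_2)$$
*satisfies $G'(\xi)\ge0.19\min(\xi,1)$ for $\xi\ge0$.*

*Proof.* The first term has derivative $P(|Z|\le\xi)\ge0.68\min(\xi,1)$. The derivative of $P(|Z+\xi|>z_i)$ is $\varphi(z_i-\xi)-\varphi(z_i+\xi)$. This is nonnegative, and at most $\min(2\varphi(1)\xi,\varphi(0))\le0.49\min(\xi,1)$. ∎

## IV. The gain from a change of strategy

We split the pay-off into a common loss and a relative advantage. Let $L_k=E_k\sum_{i\ge1}\lambda^{i-1}k_i$, where $k_i$ is the state after $i$ days. For $k<M$, let $\alpha_k=H(W_n-W_{n'})$. Counting winners gives $nW_n+n'W_{n'}=M-L_k/H$, and so
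$$NHW_n=HM-L_k+n'\alpha_k,\qquad NHW_{n'}=HM-L_k-n\alpha_k . \tag{3}$$
In state $M$ only the second formula is needed, and its last term is absent. With $h_k=k+\lambda L_k$, we have $L_k=E_kh_{k'}$.

To find $\alpha_k$, mark one agent in each restaurant. Let $R$ be tomorrow's attendance difference among the other $N-2$ agents, counted positive towards today's majority restaurant. Put $k(R)=(|R|-1)/2$. If exactly one marked agent switches, the two have equal prospects from then on. Otherwise the new state is $k(R)$, and the sign of $R$ decides which of them wins. Since $(1-x)(1-y)-xy=1-x-y$,
$$\alpha_k=(1-x_k-y_k)\,E_k\!\left[\operatorname{sgn}(R)\,(1+\lambda\alpha_{k(R)})\right]. \tag{4}$$

Now fix $k$, and let $E_{x,y}$ refer to one step from $k$ with switching probabilities $(x,y)$. Let $\tau_k$ be the hitting time of $k$, and put $U_l=E_l\lambda^{\tau_k}$, so that $U_k=1$. Define $V_k=1$ and
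$$V_l=\lambda(1-x_l-y_l)E_l[\operatorname{sgn}(R)V_{k(R)}]\qquad(l\ne k,\ l<M).$$
These equations have a unique solution, and $|V_l|\le1$. Put
$$f_k(x,y)=E_{x,y}h_{k'},\qquad a_k(x,y)=(1-x-y)E_{x,y}[\operatorname{sgn}(R)(1+\lambda\alpha_{k(R)})],$$
$$u_k(x,y)=E_{x,y}[1-\lambda U_{k'}],\qquad v_k(x,y)=1-\lambda(1-x-y)E_{x,y}[\operatorname{sgn}(R)V_{k(R)}].$$
Here $h,\alpha,U,V$ belong to the unchanged strategy. We have $v_k>0$, and
$$0<1-\lambda U_l\le(1+E_l\tau_k)/H. \tag{5}$$
The next lemma is the usual comparison of two policies in Markov decision theory [9], applied to $L$ and to $\alpha$.

**Lemma 2.** *Replacing $(x_k,y_k)$ by $(x,y)$ changes $L_k$ by $(f_k-L_k)/u_k$, and $\alpha_k$ by $(a_k-\alpha_k)/v_k$. Hence, with $\Pi=(a_k-\alpha_k)u_k/v_k$, the change brings no gain exactly when*
$$f_k-L_k\ge n'\Pi\quad\text{(minority)},\qquad f_k-L_k\ge-n\Pi\quad\text{(majority)}. \tag{6}$$

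*Proof.* Denote the new values by tildes. The equations for $l\ne k$ are unchanged, so $\tilde L_l-L_l=U_l(\tilde L_k-L_k)$ and $\tilde\alpha_l-\alpha_l=V_l(\tilde\alpha_k-\alpha_k)$. Substitute these into the new equations for state $k$, and use Eq. (3). ∎

Call $k$ a *coin state* if all agents in it switch with probability $1/2$. By Eq. (4), $\alpha_k=0$ in such a state.

**Lemma 3.** *Suppose $\alpha_l\ge-1$ for all $l$. If one group deviates in a coin state, then $f_k\ge L_k$ implies its condition in (6).*

*Proof.* For $k=M$ there is nothing to prove. Otherwise write $R=R_1+R_2$, where $R_1$ comes from the deviating group and $R_2$ from fair coins. For $j>0$,
$$P(R=j)-P(R=-j)=\sum_{i>0}[P(R_1=i)-P(R_1=-i)]\,[P(R_2=j-i)-P(R_2=j+i)].$$
The second bracket is nonnegative, and the first has the sign of the bias. Thus $a_k(x,\frac12)\le0\le a_k(\frac12,y)$, and the right sides in (6) are nonpositive. ∎

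## V. A maximum principle

Suppose that neither group can lower an expected cost by moving less. We show that the two cannot lower it together either, unless $x+y=1$. Maximum principles for hyperbolic equations are classical [10]; we prove the version we need.

**Lemma 4.** *Let $1\le n\le n'$ and $n+n'=N$. Let $F(x,y)=E\gamma(Y-X)$, where $\gamma$ is any function and $X\sim\mathrm{Bin}(n,x)$, $Y\sim\mathrm{Bin}(n',y)$ are independent. Let $0\le x_1\le x_0$, $0\le y_1\le y_0$, $1-x_0-y_0\ge d>0$ and $\beta\ge0$. Suppose that $F\ge F(x_0,y_0)-\beta$ on the segments $[x_1,x_0]\times\{y_0\}$ and $\{x_0\}\times[y_1,y_0]$. Then*
$$F(x_1,y_1)\ge F(x_0,y_0)-C\beta,$$
*where $C$ depends only on $N$ and $d$.*

*Proof.* Put $\omega(x,y)=1-x-y$. For $\gamma(j)=\zeta^j$ we have $F=(1-x+x/\zeta)^n(1-y+y\zeta)^{n'}$. Differentiation gives the Euler–Poisson–Darboux equation
$$\omega F_{xy}+n'F_x+nF_y=0. \tag{7}$$
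By linearity, it holds for every $\gamma$. With $\kappa=n'-n$ and $w=\omega^{-n}[F-F(x_0,y_0)]$, it becomes
$$\partial_y(\omega^{-\kappa}w_x)=n(n'+1)\,\omega^{-\kappa-2}w .$$
Integrate from $y$ to $y_0$, multiply by $\omega(x,y)^\kappa$, and integrate from $x$ to $x_0$. An integration by parts, using $w(x_0,y_0)=0$, gives
$$\begin{aligned}w(x,y)={}&w(x_0,y)+r(x,y)\,w(x,y_0)+\int_x^{x_0}r_x(x',y)\,w(x',y_0)\,dx'\\&+\int_x^{x_0}\!\!\int_y^{y_0}K\,w(x',y')\,dy'\,dx',\end{aligned}$$
where
$$r(x,y)=\left[1+\frac{y_0-y}{\omega(x,y_0)}\right]^{\kappa},\qquad K=n(n'+1)\frac{\omega(x',y)^\kappa}{\omega(x',y')^{\kappa+2}} .$$
On the rectangle $[x_1,x_0]\times[y_1,y_0]$ we have $d\le\omega\le1$. There $r$, $r_x$ and $K$ are nonnegative, and bounded in terms of $N$ and $d$. So the first three terms sum to at least $-C\beta$. The double integral is a positive operator, and its $j$-th power has norm at most $(\sup K)^j/(j!)^2$. Iterating the equation gives $w\ge-C'\beta$ on the rectangle. ∎

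## VI. The lower bound

In this section the constants $c,C$ may depend on $N$, but not on $\lambda$ or the strategy. We consider an equilibrium with $\delta>0$, since otherwise Theorem 1 is trivial. Put
$$\mu_k=h_k/H\in[0,M],\qquad e_k=E_kh_{k'}-h_k .$$
The definition of $h$ and stationarity give
$$\lambda e_k=\mu_k-k,\qquad\sum_k\pi_ke_k=0,\qquad\sum_k\pi_k\mu_k=m. \tag{8}$$
Thus $e_k>0$ means that today is better than the discounted average. We write $(\cdot)_+$ for the positive part.

### A. Good days are followed by resets

If $x_k+y_k=1$, every agent goes to a given restaurant with the same probability, wherever she is today. We call this a *reset*.

**Lemma 5.** *Let $k<M$, $|1-x_k-y_k|\ge d>0$ and $0<\theta<1$. Then*
$$\pi_ke_k\le C(N,d)\left[\theta\,\pi_kE_k(h_{k'}-h_k)_++\frac1{\theta H\delta}\right].$$

*Proof.* By symmetry, assume $x_k+y_k\le1-d$. Consider the points $(x,y)$ of the rectangle $[\theta x_k,x_k]\times[\theta y_k,y_k]$.

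We first bound the advantages. In a state $l<M$, two given agents from different restaurants act differently with probability $\chi_l=x_l(1-y_l)+y_l(1-x_l)$. The division changes only if some such pair acts differently, so $\chi_l\ge\delta/N^2$. Also $|1-x_l-y_l|\le1-\chi_l$, while $0<1-x-y\le1-\theta\chi_k$ on the rectangle. Equation (4) now gives $\max_l|\alpha_l|\le N^2/(\theta\delta)$, both before and after the change to $(x,y)$.

Each pattern of switches is at most $d^{-N}$ times as likely under $(x,y)$ as under $(x_k,y_k)$. The mean return time to $k$ is $1/\pi_k$. Hence (5) gives $u_k(x,y)\le d^{-N}/(H\pi_k)$.

By Eq. (3) and the equilibrium condition, a change of one coordinate within the rectangle lowers $L_k$ by at most $2N^3/(\theta\delta)$. By Lemma 2,
$$f_k\ge L_k-\frac{C}{\theta H\delta\pi_k}$$
on the two sides through $(x_k,y_k)$. By Lemma 4, this also holds at $(\theta x_k,\theta y_k)$, with a larger $C$.

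At that corner, a pattern with at least one switch is at most $\theta d^{-N}$ times as likely as in equilibrium. Therefore $f_k(\theta x_k,\theta y_k)-h_k\le\theta d^{-N}E_k(h_{k'}-h_k)_+$. Since $e_k=L_k-h_k$, the lemma follows. ∎

The lemma has a simple consequence for every $N$. Suppose that equilibria converge, as $\lambda\to1$, to a strategy without trapping states. Then the differences $h_l-h_k$ stay bounded, and $e_k\to m-k$. Letting $H\to\infty$ and then $\theta\to0$ shows that *every state $k<m$ of the limit strategy is a reset*.

To get the exponent $1/3$, we must also treat strategies close to trapping, whose relaxation time may exceed $H$. Fix $N$, and assume until Sec. VI D that $H\delta^3$ exceeds a sufficiently large constant depending on $N$. In particular, $H\ge4N^4$ and $e_k\le N$.

### B. Flows in the steady state

There are only $M+1$ values $\mu_k$. So we can choose $\ell\in[m+1,m+2]$ such that none lies in $(\ell,\ell+1/N)$. Put
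$$B=\{k:\mu_k\le\ell\},\qquad D=\sum_{k\in B}\pi_k(e_k)_+ .$$
By Eq. (8) and Markov's inequality, $\pi(B)\ge1/N$.

Fix $k\in B$. The function $j\mapsto(h_j-h_k)_+$ has zero mean drift in the steady state. Its drift at $j$ is at least $e_j$ if $h_j>h_k$, and is nonnegative otherwise. With Eq. (8), this gives
$$\pi_kE_k(h_{k'}-h_k)_+\le\sum_{j:\,h_j\le h_k}\pi_je_j\le D. \tag{9}$$
Taking the $k\in B$ with the largest $h_k$, we get
$$\sum_{j\in B}\pi_je_j\ge0,\qquad\sum_{j\in B}\pi_j|e_j|\le2D. \tag{10}$$

The upward and downward jumps of $\min(h,H\ell)$ have equal stationary means, and the upward jumps start in $B$. So (9) gives $\sum_{k\in B}\pi_kE_k|h_{k'}-h_k|\le2ND$. Call a step from $k\in B$ *irregular* if $|\mu_{k'}-\mu_k|\ge1/N$. Regular steps from $B$ stay in $B$, and in the steady state
$$P(\text{irregular step})\le2N^2D/H. \tag{11}$$

We next show that
$$D\ge c\,\delta^2. \tag{12}$$
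Every state $k$ is left with probability at least $2^{-N}(\delta/N)^2$. Indeed, if $k<M$ and $x_k,y_k$ lie on opposite sides of $1/2$, all agents meet with probability at least $2^{-N}$. Otherwise we may assume that both are at most $1/2$, setting $x_M=0$. The larger of them is at least $\delta/N$. If it is $x_k$, one switch from the minority changes the state. If it is $y_k$, one switch from the majority does so when $k\ge1$, and two do so when $k=0$.

Hence there are $k\in B$ and $l\ne k$ such that the step $k\to l$ has stationary probability at least $c\delta^2$. If this step is irregular, (11) gives (12). If it is regular, then $l\in B$ and $\pi_k,\pi_l\ge c\delta^2$. Moreover $|e_k|+|e_l|\ge1/2$ by Eq. (8), and so (10) gives (12).

### C. Counting the resets

Let $B_0$ be the set of $k\in B$ with $k<M$ and $|1-x_k-y_k|<N^{-2}$. Put
$$\rho=\pi(B_0),\qquad D'=\sum_{k\in B\setminus B_0}\pi_k(e_k)_+ .$$
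Note that $e_M\le0$. Lemma 5, together with (9) and (12), gives
$$D'\le CD\left[\theta+\frac1{\theta H\delta^3}\right].$$
Choosing $\theta$ small, and then $H\delta^3$ large, we get $D'\le D/(2N^2)$. Since $D\le D'+N\rho$, it follows that
$$0<D\le2N\rho,\qquad D'\le\rho/N,\qquad P(\text{irregular step})\le\rho/N. \tag{13}$$

Define $\psi_l=l-\mu_l\mathbf 1\{l\ge\mu_l-1\}$ for $l\in B$, and $\psi_l=0$ otherwise. A state with $l<\mu_l-1$ has $e_l>1$. Using (8) and (10),
$$\sum_l\pi_l\psi_l=-\lambda\sum_{l\in B}\pi_le_l+\sum_{l\in B,\ l<\mu_l-1}\pi_l\mu_l\le\sum_{k\in B_0}\pi_k\mu_k+MD'.$$
If $\psi_l<0$, then $|\psi_l|\le\min(1,e_l)$. So the negative part of $\psi$ has mean at most $\rho+D'$. For the positive part, we use stationarity and keep only the regular steps that start in $B_0$:
$$\sum_l\pi_l(\psi_l)_+\ge\sum_{k\in B_0}\pi_kE_k\left[k'-(\mu_k+1)\mathbf 1\{k'\ge\mu_k-2\}\right]-\frac{M\rho}N .$$
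By (13), the error terms in these three estimates total at most $3\rho$. Since $\rho>0$, some $k\in B_0$ satisfies
$$E_kk'\le\mu_k+3+(\mu_k+1)P_k(k'\ge\mu_k-2),\qquad\mu_k\le m+2. \tag{14}$$

### D. The large-$N$ limit

Suppose that Theorem 1 fails for some $\epsilon$. Then, for infinitely many $N$, there are equilibria with $\eta\le\eta^*-\epsilon$ and with $H\delta^3$ as large as we please. For each such $N$, take a state $k$ satisfying (14). Along a subsequence,
$$2\mu_k/\sqrt N\to b\le(\eta^*-\epsilon)\sqrt{2/\pi}<z .$$

Let $S$ be the attendance difference on the day after $k$, so that $|S|=2k'+1$. By (14), $ES=O(\sqrt N)$. Since $k\in B_0$, the agents' probabilities of going to a given restaurant differ by less than $N^{-2}$. They are therefore all $1/2+O(N^{-1/2})$.

Along a further subsequence, $S/\sqrt N$ converges in law to $Z+\xi$ for some $\xi$, with bounded second moments. Inequality (14) becomes
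$$E|Z+\xi|-b\,P(|Z+\xi|>b)\le b .$$
By Lemma 1, the left side is at least $\sqrt{2/\pi}-bq(b)$. Hence $b\ge z$, a contradiction. This proves Theorem 1. ∎

## VII. Equilibria that approach the bound

### A. The strategy and its pay-offs

Fix $\eta_0\in(\eta^*,1)$, and put $b=\eta_0\sqrt{2/\pi}$. Since $b>z$, we have $1+q(b)>1/\eta_0$. So we can choose $b<z_1<z_2<\infty$ with
$$q(z_1)-q(z_2)=1/\eta_0-1 .$$
Define the band $\mathcal A=\{k:z_1\sqrt N<2k+1\le z_2\sqrt N\}$. All states outside $\mathcal A$ will be coin states. In the band we take
$$x_k=0,\qquad y_k=t_k/n',\qquad|t_k-k|\le N^{1/8}. \tag{15}$$
This is the shift rule of Ref. [4], with small corrections that will be fixed in Sec. VII C. In this section, constants depend only on $\eta_0,z_1,z_2$. All estimates are uniform in $H\ge N^2$ and in the $t_k$.

From a band state, $E_kk'=O(N^{1/4})$. By Bernstein's inequality, $k'$ and $k(R)$ lie below the band except with probability $e^{-c\sqrt N}$.

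All coin states have the same value $L_c$ of $L$. Put $m_c=L_c/H\le M$ and $\Delta_k=L_k-L_c$. Then
$$\Delta_k=E_kk'-m_c+\lambda E_k\Delta_{k'}\quad(k\in\mathcal A),\qquad m_c=m_{\rm rand}+\lambda E_{\rm rand}\Delta_{k'},$$
where $E_{\rm rand}$ refers to coin tossing. The first equation gives $\Delta_k=-m_c+O(N^{1/4})$ on the band. The second, with the central limit theorem, then gives $m_c=(\eta_0+o(1))m_{\rm rand}$. Since $m=\sum_k\pi_kL_k/H=m_c+o(1)$, we get $\eta=\eta_0+o(1)$.

Up to an additive constant, $h$ equals
$$g_k=k+\lambda\Delta_k=k-(b+o(1))\frac{\sqrt N}2\,\mathbf 1\{k\in\mathcal A\}. \tag{16}$$
As $b<z_1$, there is $c_0>0$ with $c_0k\le g_k\le k$ for all $k$.

From a band state, the Berry–Esseen theorem shows that each restaurant wins with probability $1/2+o(1)$. Likewise $E_k\operatorname{sgn}R=o(1)$, so $\max_k|\alpha_k|=o(1)$ by Eq. (4). Thus, in every state, each agent wins the next day with probability $1/2+o(1)$. By Eq. (3), $NW_j=M-m_c+o(1)>M-m_{\rm rand}$.

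It remains to choose the $t_k$ so that (6) holds exactly in every state.

### B. The coin states

By Lemma 3, it suffices to show that no group can lower $Eg_{k'}$. Describe the choices by spins $\sigma_i=\pm1$, with sum $S$. Let a group of $\nu$ agents give each of its spins the mean $\xi\sqrt N/\nu$, and let $F(\xi)$ be the resulting value of $Eg_{k'}$.

Put $\hat g_j=E_{\rm rand}[g_{k'}\sigma_1\cdots\sigma_j]$. Expanding $g_{k'}$ in products of spins gives
$$F(\xi)=\sum_{j\ \rm even}\binom\nu j\left(\frac{\xi\sqrt N}\nu\right)^j\hat g_j .$$
For $\nu=1$ this is constant, so assume $\nu\ge2$.

Parseval's identity gives $\binom Nj\hat g_j^2\le N$. As $\binom Nj\ge(N/j)^j$, the $j$-th term is at most $\sqrt N|\xi|^jj^{j/2}/j!$ in modulus. For $|\xi|\le1$, the terms with $j\ge4$ therefore total $O(\xi^4\sqrt N)$. By Eq. (16) and the central limit theorem,
$$N(N-1)\hat g_2=E_{\rm rand}[g_{k'}(S^2-N)]=\tfrac12N^{3/2}\,[G''(0)+o(1)],$$
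with $G$ as in Lemma 1. Since $G''(0)>0$, the term $j=2$ is at least $c\,\xi^2\sqrt N$. So $F(\xi)\ge F(0)$ for $|\xi|\le\xi_0$, where $\xi_0>0$ is a constant.

For $|\xi|$ above a large constant $\xi_1$, we have $F(\xi)\ge c_0(|\xi|\sqrt N-1)/2>F(0)$.

For $\xi_0\le|\xi|\le\xi_1$, the variance of $S$ is $N-\xi^2N/\nu=N-O(\sqrt N)$, because $|\xi|\sqrt N\le\nu$. Hence $2F(\xi)/\sqrt N=G(\xi)+o(1)$ uniformly, and Lemma 1 gives $F(\xi)>F(0)$. No deviation in a coin state is profitable.

### C. The band states

Fix $k\in\mathcal A$. We use as variables the mean numbers of switching agents, $s=nx$ and $t=n'y$, and write $f(s,t)=E_{x,y}g_{k'}$. Since $\Pi(0,t_k)=0$, the conditions (6) read:

- (i) $f(0,t)+n\Pi(0,t)$ is smallest at $t=t_k$;
- (ii) $f(s,t_k)-n'\Pi(s,t_k)$ is smallest at $s=0$.

From any state, $k$ is reached within two days with probability at least $cN^{-1/2}$. So (5) gives $1-\lambda U_l=O(N^{-3/2})$. Also, $V_l=0$ outside the band, and $V_l$ is exponentially small for $l\in\mathcal A\setminus\{k\}$.

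*Small deviations.* Put $J=4/c_0$, and consider the region $0\le s\le J\sqrt k$, $|t-k|\le J\sqrt k$.

A derivative of $E\gamma(Y-X)$ with respect to $s$ or $t$ is the mean of a first difference of $\gamma$, with one agent removed. Second derivatives are, up to factors $1+O(1/N)$, means of second differences with two agents removed. Hence, in this region, $v_k=1$ and $f=Ek'$ up to exponentially small errors, and these estimates can be differentiated twice. For the same reason, $N\Pi$ and its derivatives of order at most two are $O(N^{-1/2})$.

The function $j\mapsto|j-k-\frac12|$ in Eq. (1) has second difference 1 at $j=k,k+1$, and 0 elsewhere. With probability at least $1/2$ we have $X\le2J\sqrt k$. Conditioning on such $X$, and applying the local limit theorem to $Y$, gives
$$f_{ss},\quad f_{tt},\quad -f_{st}\ \ge\ cN^{-1/4}. \tag{17}$$

Up to an exponentially small error, $f_t(0,t)=P(Y^-\ge k+1)-P(Y^-\le k-1)$, where $Y^-\sim\mathrm{Bin}(n'-1,y)$. By the Berry–Esseen theorem, $\pm f_t(0,k\pm N^{1/8})\ge cN^{-1/8}$.

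So $f(0,t)+n\Pi(0,t)$ is strictly convex for $|t-k|\le J\sqrt k$, and its minimizer lies strictly inside the interval in (15). This minimizer depends continuously on the vector $(t_l)_{l\in\mathcal A}$. By Brouwer's theorem, we can choose the vector so that each $t_k$ is the minimizer for its own state. We fix this choice, and (i) then holds for small deviations.

At the minimizer, $f_t(0,t_k)=O(N^{-1/2})$. In the present variables, Eq. (7) reads $(1-x-y)f_{st}+f_s+f_t=0$. With (17), this gives $f_s(0,t_k)\ge cN^{-1/4}$. As $f_{ss}>0$, the function in (ii) increases on $[0,J\sqrt k]$. So (ii) holds for small deviations too.

*Large deviations.* For a deviation of one group that leaves the region,
$$f\ge c_0(|t-s-k|-1)\ge3\sqrt k,\qquad\text{whereas}\qquad f(0,t_k)\le2\sqrt k .$$

Suppose first that $t\ge k/2$, which includes all deviations of the minority. Each value of $Y^-$ has probability at most $C/\sqrt{t(1-y)}$. Hence $|1-x-y|\,P(|R|=2k+1)=o(1)$, whichever group deviates. So $v_k\ge1/2$ and $N\Pi=O(N^{-1/2})$, and the deviation does not pay.

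The remaining case is $s=0$, $t<k/2$. Here $R>0$ with probability $1-o(1)$, so $a_k=1-o(1)>\alpha_k$. Then $\Pi>0$, and (i) holds again. This proves Theorem 2. ∎

## VIII. The exponent $1/3$

For Theorem 3 we use the strategy $\mathbb P_1$ of Ref. [6]: $x_0=0$, $y_0=y$, and all other states are coin states. The balance of terms that fixes $y$ appears there for large $N$. We verify all the equilibrium conditions at fixed $N$ and large $H$. Constants may again depend on $N$.

State 0 is left with probability of order $y^2$, and every other state leads back to it with a fixed positive probability. So $L_0\asymp Hy^2$ and $\eta\asymp y^2$. Equation (4) gives
$$\alpha_0=\frac{(1-y)\,E\operatorname{sgn}R}{1-\lambda(1-y)[P(R=1)-P(R=-1)]} .$$
This is of order $1/(y+1/H)$ when $y$ is below a small constant, and is bounded otherwise. Choose $y\in[0,1]$ to minimize $L_0+M\alpha_0$. By Eq. (3), this is a best response of the majority. Comparison with the value at $y=H^{-1/3}$ shows that $y\asymp H^{-1/3}$. Hence $\eta\asymp H^{-2/3}$ and $T\asymp1/y\asymp H^{1/3}$.

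With $L_c$ again the value of $L$ in the coin states,
$$L_c-L_0=\frac{m_{\rm rand}-E_0k'}{1-\lambda[1-P_{\rm rand}(k'=0)-P_0(k'\ne0)]}$$
is positive and bounded. So $h$ is increasing, and $1\le h_l-h_0\le C$ for $l\ge1$.

Consider a deviation in a coin state, and let $S_1$ be the sum of the deviating spins. The law of $|S_1|$ has an increasing likelihood ratio relative to fair coins, so $|S_1|$ becomes stochastically larger. The other spins have a symmetric unimodal sum, so $E[h_{k'}\mid S_1]$ increases with $|S_1|$. Thus $f_k\ge L_k$, and Lemma 3 applies.

Finally, let the minority in state 0 switch with probability $x$. We have $f_0(x,0)-f_0(0,0)\ge x$, and the mixed derivative of $f_0$ is bounded. Hence
$$f_0(x,y)-L_0\ge x-Cxy\ge x/2 .$$
On the other hand, $u_0\le C/H$, $|a_0-\alpha_0|\le CxH^{1/3}$, and $v_0\ge1-|1-x-y|\ge y$. So $|\Pi|\le CxH^{-1/3}$, and (6) holds. This proves Theorem 3. ∎

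## IX. Summary and concluding remarks

For a large, fixed population with one day of memory, equilibria that stay below the level $\eta^*$ by a fixed margin must freeze as $\lambda\to1$. Their waiting times grow at least as $(1-\lambda)^{-1/3}$, and the strategy $\mathbb P_1$ of Sasidevan and Dhar already attains this exponent. Every level between $\eta^*$ and 1 can be reached, for large $N$, with a mean wait of about two days. The resetting move that was imposed in Ref. [4] is forced in any patient limit without traps, and there it has to be a complete reshuffle.

Two restrictions should be kept in mind. First, the constant $c_N$ given by our proof is extremely small. Theorem 1 therefore gives no information for horizons that grow only as a power of $N$, although Theorem 2 holds from $H=N^2$ onwards. Second, Lemma 4 uses the fact that one day of memory divides the agents into just two groups. With unlimited memory, fair play can be perfectly efficient [7]. We have not determined what happens for intermediate memories.
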